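# Bounded or Doubly Logarithmic: Optimal Regret for Generic I.I.D. Matching Problems with Costly Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the matching problem of Kao, Subramanian and Wei, an informed agent may pay to reveal a state to a partner who sees it through noise, and the team is rewarded when both name the state. Their learning scheme has logarithmic regret. We determine how far this order can be improved when state–observation pairs are i.i.d. from an unknown full-support law on finite sets and a transmission costs less than the reward. Almost every instance is of one of two kinds. On the first, bounded regret is achievable. On the second, which requires at least three states, the optimal regret is $\Theta(\log\log T)$ among algorithms that meet a weak regret guarantee on every instance. One algorithm attains both orders. Its coefficient is $O(\Delta^{-2})$ in the gap $\Delta$, and a three-state example shows that this dependence is necessary. If a coordinator selects the informed agent's one-step rule from common information, the second kind forces regret $\Omega(\log T)$. For the original two-state Markov model we obtain bounded regret at all generic parameters.

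**Keywords:** Decentralized team problem, Common information, Costly communication, Regret lower bound, Timing channel.

## 1. Introduction

When a team knows its model, the common information (CI) approach turns decentralized control into the problem of a single coordinator, who issues prescriptions mapping private information to actions (Nayyar et al., 2013). Kao, Subramanian and Wei, henceforth KSW, apply this approach to learning in a two-agent matching problem with costly communication. They first show that old private information can be discarded when the model is known. They then treat the remaining prescriptions as arms of a two-stage bandit and obtain $O(\log T)$ gap-dependent regret. Learning with more than two states is left open.

Kao et al. (2022) extend the bandit analysis to general followers, deeper hierarchies and Markov decision processes. Their gap-dependent bounds are again logarithmic, which is unavoidable for an abstract bandit (Lai and Robbins, 1985). The matching problem has more structure. Between them, the agents observe a complete sample of the model at every step, so their only difficulty is that each holds half of it.

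Each agent can check its own view for free. With three states, however, two models can give each agent identical statistics and still call for different policies. Ruling out the wrong model by time $t$ takes order $\log t$ nats of evidence. The timing of one extra transmission near time $t$ also carries order $\log t$ nats. Each transmission can therefore multiply the accumulated evidence by a constant, which suggests $\log\log T$ transmissions in total. We prove that this order is achievable, and that no signalling through messages, silence or deliberate mistakes does better.

For a single learner, the theory of Graves and Lai (1997) gives logarithmic regret when optimal play cannot distinguish the true model from a competing one. Without such competitors, regret can be bounded (Lattimore and Munos, 2014). Doubly logarithmic quantities have appeared as an unavoidable lower-order term in structured bandits (Jun and Zhang, 2020) and as a number of policy switches (Cesa-Bianchi et al., 2013). Here $\log\log T$ is the leading term, and it is due entirely to decentralization. Asghari et al. (2020) and Liu and Sellke (2022) prove lower bounds for other decentralized learning problems, with agents that do not communicate.

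Several of our tools are borrowed. Coding by the position of a costly symbol among free ones is classical (Verdú, 1990; Dhulipala et al., 2010), and signalling through sacrificed rewards is used by Boursier and Perchet (2019). The closest lower bounds are for distributed correlation problems with a fixed communication budget (Hadar et al., 2019; Sahasranand and Tyagi, 2020; see also Wu and Watanabe, 2026). In particular, Sahasranand and Tyagi use reverse hypercontractivity to show that one-way testing of a correlation $\rho$ with error $\varepsilon$ takes order $\rho^{-2}\log(1/\varepsilon)$ bits. Our proof of Theorem 6 builds on that idea, in a setting with no bit budget in which the actions themselves carry messages.

**Main Contributions:** We study the matching problem with any finite number of states, i.i.d. full-support data, and cost $c\in(0,1)$. Almost every instance is either *self-verifying* or *confusable* (Proposition 3). For algorithms that are admissible in the sense of Definition 4, every confusable instance forces regret $\Omega(\log\log T)$ (Theorem 5), and some force $\Omega(\Delta^{-2}\log\log T)$ (Theorem 6). The bound rises to $\Omega(\log T)$ if the informed agent's one-step prescription is chosen from CI (Theorem 7). A single deterministic algorithm, which does not know $T$, has regret $O(\Delta^{-2}\log\log T)$ whenever the optimal policy is unique, and bounded regret on self-verifying instances (Theorem 8). It also has bounded regret in KSW's own model at generic parameters (Corollary 9).

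## 2. Problem Formulation

**The Matching Problem:** There is a set $\mathcal S$ of $n\ge2$ states, a set $\mathcal O$ of $m$ observations, and a known cost $c\in(0,1)$. An *instance* is a distribution $p$ on $\mathcal S\times\mathcal O$ with all entries positive. The pairs $(S_t,O_t)$ are i.i.d. with law $p$, which the agents do not know. Step $t$ proceeds as follows.

- Agent A1 sees $S_t$ and agent A2 sees $O_t$.
- A1 chooses $U_t\in\{0,1\}$. Both see $Z_t$, which equals $S_t$ if $U_t=1$ and the silence symbol $\varnothing$ otherwise.
- The agents choose $A^1_t,A^2_t\in\mathcal S$, neither seeing the other's choice.
- Both see $Y_t=\mathbf 1\{S_t=A^1_t=A^2_t\}$, and the reward is $R_t=Y_t-cU_t$.

**Algorithms and Regret:** The agents have perfect recall. They may know the horizon $T$ and may share a random seed $\omega$ independent of the data. This also covers private randomization.

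The seed and an agent's own past determine its *prescription* for the current step:
$$\gamma^1_t:\mathcal S\to\{0,1\}\times\mathcal S,\qquad \gamma^2_t:\mathcal O\times(\mathcal S\cup\{\varnothing\})\to\mathcal S .$$
Let $V^*(p)$ be the largest expected reward of a pair of prescriptions. The regret is
$$\mathrm{Reg}_t(p)=tV^*(p)-\mathbb E_p\sum_{i\le t}R_i .$$
Since the current data are independent of the past, every step contributes a nonnegative amount. Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is relative entropy.

**Solution Approach:** Section 3 finds the optimal policies and what the agents see while following them. Section 4 gives the lower bounds and the algorithm. Section 5 returns to Markov states. Full proofs are in the appendices.

## 3. Stochastic Control Viewpoint: Optimal Policies and What They Reveal

### 3.1. The Optimal Prescriptions

A *decoder* is a map $g:\mathcal O\to\mathcal S$. A1 *follows* $g$ if its prescription transmits exactly the states outside $g(\mathcal O)$ and always plays the true state. A2 *follows* $g$ if its prescription plays $g(O_t)$ on silence and plays any transmitted state that lies outside $g(\mathcal O)$. When both follow $g$, the expected reward is
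$$V_p(g)=\mathbb E_p\big[\mathbf 1\{S=g(O)\}+(1-c)\mathbf 1\{S\notin g(\mathcal O)\}\big].\tag{1}$$
The quantity in brackets lies in $[0,1]$. We also use (1) for distributions with zero entries.

**Lemma 1** *For every instance, $V^*(p)=\max_gV_p(g)$. A pair of prescriptions attains $V^*(p)$ if and only if both follow the same optimal decoder.*

**Proof** It is wasteful to be silent on a state that is never guessed, or to guess on silence a state that would have been transmitted. See Appendix A.1. ■

An instance is *regular* if it has a unique optimal decoder $g^*$. Its *gap* is
$$\Delta=V_p(g^*)-\max_{g\ne g^*}V_p(g).$$
A step is a *deviation* if some agent's prescription does not follow $g^*$. Let $N_t$ count the deviations up to time $t$. There are finitely many prescriptions, so Lemma 1 gives $\Delta_0=\Delta_0(p)>0$ with
$$\mathrm{Reg}_t(p)\ge\Delta_0\,\mathbb E_pN_t.\tag{2}$$

### 3.2. Two Kinds of Instances

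When both agents follow $g$, the message and the result are functions $\bar Z,\bar Y$ of $(S,O)$. The agents' *views* are
$$X=(S,\bar Y),\qquad W=(O,\bar Z,\bar Y).$$
Let $L_g(q)$ be the vector listing the law of $S$ and the law of $W$ under a distribution $q$. It is linear in $q$. It also determines the law of $X$, because $W$ reveals $S$ when $\bar Y=1$.

**Definition 2** *A regular instance $p$ is* confusable *if there is an instance $q$ with $L_{g^*}(q)=L_{g^*}(p)$ for which $g^*$ is not optimal. It is* self-verifying *if $g^*$ is the unique optimal decoder for every distribution $q$, zeros allowed, with $L_{g^*}(q)=L_{g^*}(p)$.*

**Proposition 3**

*(a) Lebesgue-almost every instance is confusable or self-verifying.*

*(b) If $\min\{n,m\}\le2$, every regular instance is self-verifying.*

*(c) For $n=m=3$ and $c=0.9$, the confusable instances contain a nonempty open set.*

**Proof** With two candidate states, a wrong guess reveals the state. With three, it does not reveal which of the other two occurred. See Appendix A.2. ■

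The example in (c) is simply a uniform state on $\mathbb Z_3$ seen through a symmetric channel that is correct with probability $0.45$.

## 4. The Reinforcement Learning Problem: Limits and a Solution

If both agents were shown $(S_t,O_t)$ after each step, following the empirically best decoder would give bounded regret on every instance, by Hoeffding's inequality. The following lower bounds therefore measure the cost of holding the data separately.

### 4.1. Lower Bounds

As usual, we must exclude algorithms tailored to one instance. Put $t_0=t_0(T)=\lceil e^{\sqrt{\log T}}\rceil$.

**Definition 4** *An algorithm is* admissible *if, for every instance $q$ and all sufficiently large horizons $T$, it satisfies $\mathrm{Reg}_t(q)\le t^{2/3}$ for all $t_0\le t\le T$.*

This includes every horizon-free algorithm with regret $\tilde O(\sqrt t)$ on each instance. Since regret is nondecreasing, it also includes every algorithm, horizon-free or not, whose regret is polylogarithmic in $T$ on each instance.

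**Theorem 5** *For every confusable instance $p$ there is $\kappa(p)>0$ such that every admissible algorithm satisfies*
$$\mathrm{Reg}_T(p)\ge\kappa(p)\log\log T\quad\text{for all large }T.$$

**Proof** The list of deviations is the transcript of a communication protocol on the two views. Admissibility requires it to contain $\Omega(\log t)$ nats of evidence at every time $t\ge t_0$. We bound this evidence by a multiple of the list's description length, to which a deviation at time $i$ adds $O(\log i)$. Integrating over $t$ gives the result. See Appendix B.3. ■

**Theorem 6** *Let $n=3$, $m=12$ and $c=0.9$. There is an absolute constant $\kappa_0>0$ with the following property. For every $\Delta\in(0,1/156]$ there is a regular instance $p$ with gap $\Delta$ on which every admissible algorithm satisfies*
$$\mathrm{Reg}_T(p)\ge\kappa_0\,\Delta^{-2}\log\log T\quad\text{for all large }T.$$

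**Proof** In our example, A2's deviations can be cheap, but each adds only $O(1)$ nats of evidence. A1's deviations have constant cost, and one at time $i$ adds $O(1+\Delta^2\log i)$ nats. See Appendix B.4. ■

Call an algorithm *coordinator-led* if $\gamma^1_t$ is always determined by $\omega$ and A2's past. A2 is unrestricted. This holds whenever A1's one-step prescription is computed from CI, as in KSW's two-stage UCB scheme.

**Theorem 7** *For every confusable instance $p$ there is $\kappa'(p)>0$ such that every admissible coordinator-led algorithm satisfies $\mathrm{Reg}_T(p)\ge\kappa'(p)\log T$ for all large $T$.*

**Proof** See Appendix B.5. ■

This order is attained by running UCB over the decoders. The theorem does not conflict with the generality of the CI approach, whose prescriptions may depend on entire private histories. It shows that discarding those histories, which is free for planning, is costly for learning.

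### 4.2. An Algorithm Attaining the Bounds

The algorithm uses two signalling devices.

- **Reports.** A1 transmits and plays the state, while A2 chooses whether to play it. Then $Y_t$ is one noiseless bit from A2 to A1.
- **Flags.** A1 transmits the state and plays a different one. Outside reports, A2 always plays a transmitted state. It therefore recognizes a flag from $Z_t\ne\varnothing$ and $Y_t=0$.

Let $\hat p_\ell$ be the empirical law of the first $\ell$ pairs. Let $\hat g_\ell$ maximize $V_{\hat p_\ell}$, with fixed tie-breaking, and let $\hat\Delta_\ell$ be its lead over the second-best decoder. With $1/0=\infty$, define
$$k_\ell=\big\lceil\log_2\min\{1/\hat\Delta_\ell,\ \ell\}\big\rceil,\qquad b_\ell=\max\Big\{\lceil\log_n(\ell+1)\rceil,\ \Big\lfloor\frac{\ell\,4^{-k_\ell}}{4\log n}\Big\rfloor\Big\}.$$
Say that $\ell$ is *certified* if $g=\hat g_\ell$ is optimal for every distribution $q$ with $\|L_g(q)-L_g(\hat p_\ell)\|_\infty\le7\ell^{-1/4}$.

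---

**Algorithm 1** Learning by timing

In step 1, A1 transmits. Set $\ell=1$. Repeat the following, called *stage $\ell$*. At its start A2 knows $S_1,\dots,S_\ell$.

1. **Report.** A2 reports $\hat g_\ell$, $k_\ell$, and whether $\ell$ is certified.
2. **Quiet period.** If $\ell$ is certified, the agents run the quiet period described below. It may last forever.
3. **Frame.** The agents follow $\hat g_\ell$ for $n^{b_\ell}$ steps, except that A1 raises one flag. Its position encodes $(S_{\ell+1},\dots,S_{\ell+b_\ell})$.
4. Set $\ell\leftarrow\ell+b_\ell$.

---

**The Report:** Its first bit says whether it is short or long. It is short if the decoder is the same as in the previous stage and $k_\ell$ has changed by at most 2. Three bits then give the change and one gives the certification, for five steps in all. A long report spells everything out in $O(m\log n+\log(2\ell))$ steps.

**The Quiet Period:** Let $g=\hat g_\ell$. Fix an observation $o_1$ and put $s_1=g(o_1)$. The agents follow $g$ in blocks $j=0,1,\dots$ of lengths $u_j=2^j\ell$. Let $\pi_j$ be the empirical law of the pairs in block $j$, and let $\pi_{-1}=\hat p_\ell$. After block $j$:

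- A1 *objects* if the laws of $S$ under $\pi_j$ and $\pi_{j-1}$ differ by more than $u_j^{-1/4}$ in some coordinate. It also objects if the block had no step with $S=s_1$ and $Y=1$. It then flags in the next step, which ends the period.
- A2 *objects* if the laws of $W$ under $\pi_j$ and $\pi_{j-1}$ differ by more than $u_j^{-1/4}$ in some coordinate. It then avoids guessing $s_1$ on silence throughout the next block, which forces A1 to object.

Note that $b_\ell\le\ell$ and $n^{b_\ell}\ge2b_\ell$. By induction, at least $2\ell$ steps precede the frame of stage $\ell$. So A1 has already seen the states that it encodes.

**Theorem 8** *For every instance $p$ there is $C_p<\infty$ such that Algorithm 1 satisfies the following for all $T\ge3$.*

*(a) $\mathrm{Reg}_T(p)\le C_p\sqrt T\log T$. In particular, the algorithm is admissible.*

*(b) If $p$ is regular with gap $\Delta$, then $\mathrm{Reg}_T(p)\le 3072\,(\log n)\,\Delta^{-2}\log\log T+C_p$.*

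*(c) If $p$ is self-verifying, then $\mathrm{Reg}_T(p)\le C_p$.*

**Proof** Quiet periods and frames with a wrong decoder have finite total expected cost. On a regular instance, $\ell$ grows geometrically from stage to stage and the frame length is exponential in $\ell$. On a self-verifying instance, some quiet period never ends. See Appendix C. ■

## 5. Model Generalizations

### 5.1. The Two-State Markov Model

In KSW's model, states and observations are $\pm1$. Put $\bar S_1=1$ and $\bar S_t=S_{t-1}(-1)^{Y_{t-1}+1}$. Given the past, $S_t=\bar S_t$ with probability $1-\epsilon$, and independently $O_t=S_t$ with probability $\beta$.

**Corollary 9** *Let $\epsilon,\beta,c\in(0,1)$, with $\epsilon$ and $\beta$ unknown. Suppose that exactly one of the four numbers*
$$1-c\epsilon,\qquad1-c(1-\epsilon),\qquad\beta,\qquad1-\beta$$
*attains their maximum $V^*$. Then no strategies earn more than $TV^*$ in expectation over $T$ steps. Algorithm 1, run with states, observations and actions multiplied by $\bar S_t$, earns $TV^*-O(1)$.*

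**Proof** Whatever the agents do, the pair $(S_t\bar S_t,O_t\bar S_t)$ is independent of the past and has a fixed full-support law. The four numbers are the values of the four decoders for this law. Conditioning on the past and applying Lemma 1 gives the first claim.

In each step of Algorithm 1, A1 transmits the state or plays it. With two states, A2 therefore learns $S_t$ by the end of the step. Both agents thus know $\bar S_{t+1}$ and can carry out the relabelling. Now apply Proposition 3(b) and Theorem 8(c). ■

KSW point out that kernel estimation is obstructed because A1 never sees A2's observations. Algorithm 1 avoids this obstruction by letting A2 do the estimation and report the conclusion.

### 5.2. Markov Models with More States

An i.i.d. source is a special Markov source. Our lower bounds therefore apply to any learner for the larger models of KSW's Section 5.3 that is admissible on the i.i.d. instances. In particular, bounded regret at generic parameters already fails within the three-state i.i.d. family. We prove no upper bound for general Markov dynamics.

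## 6. Conclusions

For almost every i.i.d. matching problem with $c\in(0,1)$, the best regret of an admissible algorithm is bounded or of order $\log\log T$. The deciding question is whether the agents' separate views suffice to verify the optimal policy. When they do not, the optimal order requires A1's one-step rule to depend on its private past. We leave open the exact leading constant, the exceptional null set of instances, and upper bounds for general Markov dynamics.

## References

S. M. Asghari, Y. Ouyang, and A. Nayyar. Regret bounds for decentralized learning in cooperative multi-agent dynamical systems. arXiv:2001.10122, 2020.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*, 2019.

N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *NeurIPS*, 2013.

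A. K. Dhulipala, C. Fragouli, and A. Orlitsky. Silence-based communication. *IEEE Trans. on Information Theory*, 56(1), 2010.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. on Control and Optimization*, 35(3), 1997.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

K.-S. Jun and C. Zhang. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. In *NeurIPS*, 2020.

H. Kao, V. Subramanian, and C.-Y. Wei (KSW). Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript.

H. Kao, C.-Y. Wei, and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. In *ALT*, 2022. arXiv:2111.00781.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

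T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *NeurIPS*, 2014.

A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. arXiv:2202.09653, 2022.

E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. of Mathematics*, 154, 2006.

A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. on Automatic Control*, 58(7), 2013.

W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571, 2020.

S. Verdú. On channel capacity per unit cost. *IEEE Trans. on Information Theory*, 36(5), 1990.

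H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. on Applied Mathematics*, 28(1), 1975.

H. Wu and S. Watanabe. Distributed hypothesis testing against dependence. arXiv:2608.24403, 2026.

A. C. Yao. Some complexity questions related to distributive computing. In *STOC*, 1979.

## Appendix A. Proofs of the Structural Results

### A.1. Proof of Lemma 1

Let $B$ be the set of states on which A1 is silent. If $B$ is empty, the expected reward is at most $1-c$. The constant decoder with value $s$ earns the larger amount $1-c+c\,\mathbb P(S=s)$.

Otherwise let $h(o)=\gamma^2(o,\varnothing)$. Define $g(o)=h(o)$ if $h(o)\in B$, and let $g(o)$ be any element of $B$ if not. Since $g(\mathcal O)\subseteq B$,
$$\mathbb E R\le\sum_op(h(o),o)\mathbf 1\{h(o)\in B\}+(1-c)\mathbb P(S\notin B)\le V_p(g).$$
By full support, equality on the right forces $h=g$ and $B=g(\mathcal O)$. Equality on the left then forces A1 to play the true state always and A2 to play every transmitted state. Conversely, following $g$ earns $V_p(g)$. ■

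### A.2. Proof of Proposition 3

(a) Fix decoders $g\ne h$ and an observation $o$ with $g(o)\ne h(o)$. The linear function $q\mapsto V_q(h)-V_q(g)$ is positive at the point mass on $(h(o),o)$. Its zero set in the simplex is therefore null, so almost every instance is regular.

Next define
$$\phi_{g,h}(p)=\max\{V_q(h)-V_q(g):\ q\text{ a distribution with }L_g(q)=L_g(p)\}.$$
This function is concave on the simplex and positive somewhere. Its zeros thus lie on the boundary of the convex set $\{\phi_{g,h}\ge0\}$, which is null.

Let $p$ be regular and outside all these zero sets. If $\phi_{g^*,h}(p)<0$ for all $h\ne g^*$, then $p$ is self-verifying. Otherwise some $\phi_{g^*,h}(p)$ is positive. Mixing the maximizing $q$ with a small amount of $p$ gives it full support, so $p$ is confusable.

(b) If $|g(\mathcal O)|\le2$, then $W$ determines $(S,O)$. Hence $L_g$ is injective.

(c) Let $S$ be uniform on $\mathbb Z_3$. Let $S-O$ be independent of $S$ and equal to $0,1,2$ with probabilities $(0.45,0.275,0.275)$. The identity decoder earns $0.45$, and other permutations earn less. A two-valued decoder earns at most $(0.45+0.45+0.275+0.1)/3=0.425$. A constant decoder earns $0.4$. So $g^*$ is the identity.

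Define $q$ in the same way with probabilities $(0.45,0.5,0.05)$. Then $L_{g^*}(q)=L_{g^*}(p)$, while the decoder $o\mapsto o+1$ earns $0.5$ under $q$. For $p'$ near $p$, use the alternative $q+p'-p$. ■

## Appendix B. Proofs of the Lower Bounds

Deviations always refer to the optimal decoder $g^*$ of $p$, even when the data have another law. For a random variable $H$, write $\mathbb P_q^H$ for its law under the instance $q$.

### B.1. Common Steps

**Lemma 10** *Suppose $V^*(q)-V_q(g^*)\ge d>0$, and let $H$ be a random variable that determines $N_t$. If $\mathrm{Reg}_t(q)\le t^{2/3}$, $\mathbb E_pN_t\le t/8$, and $t$ is large enough in terms of $d$, then*
$$D(\mathbb P_p^H\|\mathbb P_q^H)\ge\tfrac15\log t.$$

**Proof** Let $F=\{N_t\le t/2\}$. Markov's inequality gives $\mathbb P_p(F)\ge3/4$. Under $q$, every step that is not a deviation loses at least $d$. Hence $\mathbb P_q(F)\le2t^{-1/3}/d$. By data processing, the divergence is at least
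$$\mathbb P_p(F)\log\frac1{\mathbb P_q(F)}-\log2\ \ge\ \tfrac14\log t-O_d(1).\qquad■$$

**Lemma 11** *Let $a>0$ and $\nu_i\ge0$. Suppose $\sum_{i\le t}\nu_i\log i\ge a\log t$ for all integers $t\in[t_0,T]$. If $T$ exceeds an absolute constant, then $\sum_{i\le T}\nu_i\ge\frac a5\log\log T$.*

**Proof** For real $x\in[t_0,T]$ we have $M(x):=\sum_{2\le i\le x}\nu_i\log i\ge\frac a2\log x$. Since $\int_i^\infty\frac{dx}{x\log^2x}=\frac1{\log i}$,
$$\sum_{i\le T}\nu_i\ge\int_{t_0}^T\frac{M(x)}{x\log^2x}\,dx\ge\frac a2(\log\log T-\log\log t_0).$$
Finally, $\log\log t_0=\frac12\log\log T+o(1)$. ■

We will describe deviations by lists. A list $\tau$ is a finite set of times, each carrying one of at most $\Lambda$ labels, where $\Lambda$ depends only on $n$ and $m$. Give it the weight $w(\tau)=\prod_{i\in\tau}(\Lambda i^2)^{-1}$. Then
$$\sum_\tau w(\tau)\le\prod_{i\ge1}(1+i^{-2})\le e^2.\tag{3}$$

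In Theorems 5 and 6 we may assume $\mathbb E_pN_T\le(\log\log T)^2$, since otherwise (2) gives the conclusion for large $T$. Because $\log t_0\ge\sqrt{\log T}$, this implies
$$\mathbb E_pN_t=o(\log t)\quad\text{uniformly for }t\in[t_0,T].\tag{4}$$
Suppose $\tau$ is a random list of deviations up to time $t$, and that it contains time $i$ with probability $\nu_i$ under $p$. Then (4) gives
$$\mathbb E_p\log\frac1{w(\tau)}=2\sum_{i\le t}\nu_i\log i+o(\log t).\tag{5}$$

### B.2. An Averaged Bound for Rectangles

The joint law of the two views has zeros, even conditionally on $\bar Y=0$. We therefore need a change of measure that tolerates zeros. The proof below combines the tensorization argument for maximal correlation (Witsenhausen, 1975) with classical facts about bounded analytic functions.

**Lemma 12** *Let $P_0,P_1$ be distributions on a finite set $\mathcal X\times\mathcal W$ with the same marginals and the same support. Put $P_\eta=(1-\eta)P_0+\eta P_1$. There is $C<\infty$ such that, for all $t$ and all $A\subseteq\mathcal X^t$, $B\subseteq\mathcal W^t$ with $P_0^{\otimes t}(A\times B)>0$,*
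$$\int_0^1\log\frac1{P_\eta^{\otimes t}(A\times B)}\,d\eta\le C\log\frac1{P_0^{\otimes t}(A\times B)}.$$

**Proof** Discard points of zero marginal probability, and call the marginals $P_X,P_W$. The function $F(\eta)=P_\eta^{\otimes t}(A\times B)$ is a polynomial, so it is defined for complex $\eta$.

*Step 1: $|F|\le1$ on a complex neighbourhood of $[0,1]$ that does not depend on $t,A,B$.* For $\eta\in\mathbb C$ define the matrix
$$M_\eta(x,w)=\frac{P_\eta(x,w)}{\sqrt{P_X(x)P_W(w)}}.$$
View the common support as a bipartite graph. For each connected component $k$, let $e_k$ and $e'_k$ be the unit vectors obtained by restricting $\sqrt{P_X}$ and $\sqrt{P_W}$ to that component and normalizing.

The marginals do not depend on $\eta$, so $M_\eta e'_k=e_k$ and $e_k^\top M_\eta=(e'_k)^\top$. Put $M^\circ_\eta=M_\eta-\sum_ke_k(e'_k)^\top$. The operator norms then satisfy $\|M_\eta\|=\max\{1,\|M^\circ_\eta\|\}$.

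We claim that $\|M^\circ_\eta\|<1$ for $\eta\in[0,1]$. Otherwise there are real functions $f(X)$ and $h(W)$, with second moment one and mean zero on every component, such that $\mathbb E_{P_\eta}[f(X)h(W)]\ge1$. Then $f(X)=h(W)$ almost surely. So $f$ is constant on each component and hence zero, a contradiction.

Thus $\Omega=\{\eta:|\eta|<2,\ \|M^\circ_\eta\|<1\}$ is a bounded open convex set containing $[0,1]$. We have $F(\eta)=u^\top M_\eta^{\otimes t}v$, where
$$u=\mathbf 1_A\sqrt{P_X^{\otimes t}},\qquad v=\mathbf 1_B\sqrt{P_W^{\otimes t}}$$
have norm at most one. Hence $|F|\le1$ on $\Omega$.

*Step 2: comparison with $F(0)$.* Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$. Put $r=\max_{[0,1]}|\varphi|<1$ and $r'=(1+r)/2$. Factoring out the Blaschke product (Rudin, 1987, Chapters 15 and 17) gives
$$\log\frac1{|F(\varphi^{-1}(z))|}=h(z)+\sum_j\Gamma(z,z_j),\qquad\Gamma(z,\zeta)=\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|.$$
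Here $h\ge0$ is harmonic and the $z_j\ne0$ are the zeros of $F\circ\varphi^{-1}$. All terms are nonnegative. It suffices to bound the integral of each term along $z=\varphi(\eta)$, $0\le\eta\le1$, by a fixed multiple of its value at $0$.

The function $h$, and $\Gamma(\cdot,\zeta)$ for $|\zeta|>r'$, are nonnegative and harmonic on $|z|<r'$. Harnack's inequality bounds them on $|z|\le r$ by $(r'+r)/(r'-r)$ times their value at $0$.

For $|\zeta|\le r'$, let $L\ge1$ be a Lipschitz constant of $\varphi^{-1}$ on $|z|\le r'$. Then
$$\int_0^1\Gamma(\varphi(\eta),\zeta)\,d\eta\le\int_0^1\log\frac{2L}{|\eta-\varphi^{-1}(\zeta)|}\,d\eta\le\log(2L)+2,$$
while $\Gamma(0,\zeta)\ge\log(1/r')>0$. All these constants depend only on $\Omega$. ■

### B.3. Proof of Theorem 5

Take $q$ from Definition 2 and let $p_\eta=(1-\eta)p+\eta q$. Let $P_\eta$ be the law under $p_\eta$ of the views $(X,W)$ defined by $g^*$. These laws have the same marginals and the same support, so Lemma 12 applies. By continuity, there are $d>0$ and an interval $I\subseteq[0,1]$ of positive length on which $V^*(p_\eta)-V_{p_\eta}(g^*)\ge d$.

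For every step $i$, define $(X_i,W_i)$ from $(S_i,O_i)$ as if both agents followed $g^*$. Let $\tau_t$ list the deviations $i\le t$, with labels $(\gamma^1_i,\gamma^2_i,S_i,O_i)$.

*For a fixed seed, each event $\{\tau_t=\tau\}$ is a rectangle.* This is the usual property of communication transcripts (Yao, 1979). The labels determine $Z_i$ and $Y_i$ at listed steps. Given a sequence $x\in\mathcal X^t$, simulate A1 using the states in $x$, the listed results at listed steps, and the results $\bar Y_i$ in $x$ elsewhere. Let $A$ contain those $x$ for which A1 follows $g^*$ at all unlisted steps and has the listed prescription and state at all listed steps. Define $B\subseteq\mathcal W^t$ in the same way for A2, using its observations, messages and results.

If $\tau_t=\tau$, the simulated histories are the real ones, so $(X_{1:t},W_{1:t})\in A\times B$. Conversely, suppose $(X_{1:t},W_{1:t})\in A\times B$. Induction on the step shows that the real and simulated histories agree, so $\tau_t=\tau$.

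Now put $H=(\omega,\tau_t)$, and let $\nu_i$ be the probability under $p$ that step $i$ is a deviation. Then
$$\begin{aligned}
\int_0^1D(\mathbb P_p^H\|\mathbb P_{p_\eta}^H)\,d\eta
&\le\mathbb E_p\int_0^1\log\frac1{\mathbb P_{p_\eta}(\tau_t\mid\omega)}\,d\eta\\
&\le C\,\mathbb E_p\log\frac1{\mathbb P_p(\tau_t\mid\omega)}&&\text{(Lemma 12)}\\
&\le C\Big(\mathbb E_p\log\frac1{w(\tau_t)}+2\Big)&&\text{(Jensen and (3))}\\
&=2C\sum_{i\le t}\nu_i\log i+o(\log t).&&\text{(by (5))}
\end{aligned}$$

Consider the set of $\eta\in I$ such that $\mathrm{Reg}_t(p_\eta)\le t^{2/3}$ for all $t\in[t_0,T]$. It is closed. By admissibility, its indicator tends to one pointwise on $I$ as $T\to\infty$. Its measure is therefore at least $|I|/2$ for large $T$.

By Lemma 10 and (4), the left side above is then at least $\frac{|I|}{10}\log t$. So for large $T$,
$$\sum_{i\le t}\nu_i\log i\ge\frac{|I|}{30C}\log t\qquad\text{for all }t\in[t_0,T].$$
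Lemma 11 and (2) give the theorem with $\kappa(p)=\Delta_0|I|/(150C)$. ■

### B.4. Proof of Theorem 6

**The Instance:** Fix $\delta\in(0,1/4]$ and put $\rho=2\delta$. Let $\mathcal S=\mathbb Z_3$, and let $O=(G,K,\xi)$ be uniform on $\mathbb Z_3\times\{0,1\}\times\{\pm1\}$. Put $\theta_0=1/(3+\delta)$ and $\theta_1=1/20$. For $\sigma=\pm1$ define
$$p(S=G+\sigma\mid O)=\theta_K,\qquad q(S=G+\sigma\mid O)=\theta_K(1+\rho\xi\sigma).$$
Under both laws, $S=G$ with the remaining probability $1-2\theta_K$, and $S$ is uniform. All entries of $p$ lie in $[1/240,1/12]$, and all entries of $q$ lie in $[1/480,1/12]$.

Let $g^*(O)=G$. Following it means that A1 is always silent, and it earns $\sum_o\max_sp(s,o)$.

Suppose A1 transmits or plays wrongly on a nonempty set $B$ of states. On those states the reward is at most $0.1$. The expected reward is thus at most
$$0.1|B|/3+\sum_o\max_{s\notin B}p(s,o),$$
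where an empty maximum is zero. Each of the $2|B|$ observations with $K=1$ and $G\in B$ loses at least $0.85/12$ in the last sum. Hence
$$\text{any step where A1 does not follow }g^*\text{ loses at least }\ \tfrac{0.85}6-\tfrac{0.1}3>0.1.\tag{6}$$
This covers all decoders that are not onto. Among the others, the cheapest change to $g^*$ is at one observation with $K=0$. So $p$ is regular, with
$$\Delta=\frac{\delta}{12(3+\delta)}.$$
This takes every value in $(0,1/156]$, and $\delta\le39\Delta$. Under $q$, guessing $G+\xi$ when $K=0$ and $G$ otherwise is strictly better than $g^*$.

**The Likelihood Ratio:** Fix $t$ and condition on the seed. Define
$$\hat G_i=\gamma^2_i(O_i,\varnothing),\qquad\hat O_i=(\hat G_i,K_i,\xi_i),\qquad\hat Y_i=\mathbf 1\{S_i=\hat G_i\}.$$
Let $\tau$ list only the steps $i\le t$ at which A1 does not follow $g^*$, with labels $(\gamma^1_i,S_i,Y_i)$. At all other steps, $Z_i=\varnothing$ and $Y_i=\hat Y_i$. Thus
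$$H=(\omega,O_{1:t},\hat Y_{1:t},\tau)$$
determines A2's history, $\hat G_{1:t}$ and $N_t$.

Let $J=\{i\le t:\hat Y_i=0\}$. A vector $\sigma\in\{\pm1\}^J$ specifies states $s_i=\hat G_i+\sigma_i$ for $i\in J$ and $s_i=\hat G_i$ otherwise. Feed these states to A1's strategy, together with the listed results at listed steps and $\hat Y_i$ elsewhere. Let $\mathcal A$ be the set of $\sigma$ for which this produces exactly the list $\tau$. The set $\mathcal A$ depends only on $(\hat G,\hat Y,\tau)$.

By induction on the step, a realized value of $H$ occurs exactly when the observations are as recorded and the states come from some $\sigma\in\mathcal A$. Its probability under $p$ is therefore $\sum_{\sigma\in\mathcal A}\prod_ip(s_i,O_i)$, and likewise under $q$.

Replacing each $O_i$ by $\hat O_i$ changes at most $N_t$ factors in each product, each by a ratio of at most 40. Consequently
$$\log\frac{\mathbb P_p(H\mid\omega)}{\mathbb P_q(H\mid\omega)}\le2N_t\log40+\log\frac{\mu}{f(\xi)},\tag{7}$$
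where
$$\mu=2^{-|J|}|\mathcal A|,\qquad f(\xi)=2^{-|J|}\sum_{\sigma\in\mathcal A}\prod_{i\in J}(1+\rho\xi_i\sigma_i).$$
Here $f=T_\rho\mathbf 1_{\mathcal A}$, where $T_\rho$ is the noise operator on the cube.

The reverse hypercontractive inequality (Borell, 1982; Mossel et al., 2006) states the following. For $h\ge0$ on a cube with the uniform measure, $b<a<1$ and $0\le\rho\le\sqrt{(1-a)/(1-b)}$, we have $\|T_\rho h\|_b\ge\|h\|_a$. Take $b=-1$ and $a=1-2\rho^2$, and put $r=1/a$. For fixed $\mathcal A$ and uniform $\xi$, this gives
$$\mathbb E_\xi[\mu^r/f(\xi)]\le1.\tag{8}$$
Note also that $0\le r-1\le4\rho^2=16\delta^2\le1$.

**Removing the Dependence:** In the real process, $\mathcal A$ may depend on $\xi$ through A2's signalling. We compare the law of $(S_i,\hat O_i,Y_i)_{i\le t}$ under $p$ with a reference law $\tilde{\mathbb P}$, defined as follows.

- The pairs $(S_i,\hat O_i)$ are i.i.d. with law $p$.
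- A1 runs its strategy on the past states and results.
- If A1 follows $g^*$ at step $i$, then $Y_i=\hat Y_i$. Otherwise $Y_i$ is an independent fair bit.

Given the full past, the real and reference transition laws agree at any step that is not a deviation. At a deviation, every possible real outcome has reference probability at least $1/480$. By the chain rule and convexity, the divergence of the real law from $\tilde{\mathbb P}$ is at most
$$k:=(\log480)\,\mathbb E_pN_t.$$
The variational inequality for relative entropy then gives, for every positive function $\Phi$ of this sequence,
$$\mathbb E_p\log\Phi\le k+\log\tilde{\mathbb E}\,\Phi.\tag{9}$$

Under $\tilde{\mathbb P}$, the signs $\xi$ are uniform and independent of $(\hat G,\hat Y,\tau)$. So (8) gives $\tilde{\mathbb E}[\mu^r/f(\xi)]\le1$.

Also, given $(\hat G,\hat Y)$, the vector $\sigma$ is uniform under $\tilde{\mathbb P}$. A list $\tau$ therefore has conditional probability $2^{-|\tau|}\mu$, and (3) gives $\tilde{\mathbb E}[w(\tau)/\mu]\le e^2$.

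Applying (9) to these two functions yields
$$\mathbb E_p\log\frac\mu{f(\xi)}=\mathbb E_p\log\frac{\mu^r}{f(\xi)}+(r-1)\,\mathbb E_p\log\frac1\mu\le k+16\delta^2\Big(\mathbb E_p\log\frac1{w(\tau)}+k+2\Big).$$

**Conclusion:** Now average over the seed. Let $\nu_i$ be the probability under $p$ that A1 does not follow $g^*$ at step $i$. Combining the last bound with (7), (4) and (5), we obtain for $t\in[t_0,T]$
$$D(\mathbb P_p^H\|\mathbb P_q^H)\le32\delta^2\sum_{i\le t}\nu_i\log i+o(\log t).$$
For large $T$, admissibility and Lemma 10 imply $\sum_{i\le t}\nu_i\log i\ge(\log t)/(192\delta^2)$ throughout this range. Lemma 11 and (6) then give
$$\mathrm{Reg}_T(p)\ge\frac{\log\log T}{9600\,\delta^2}\ge\frac{\log\log T}{9600\cdot39^2\,\Delta^2}.\qquad■$$

### B.5. Proof of Theorem 7

Take $q$ from Definition 2, and let $H$ consist of the seed and A2's history up to time $T$. At each step, the past part of $H$ determines both prescriptions. The new record $(O_i,Z_i,Y_i)$ is then the same function of $(S_i,O_i)$ under $p$ and under $q$.

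If the step is not a deviation, this record is $W_i$, which has the same law under both instances. Otherwise its divergence is at most $D(p\|q)$. The chain rule gives
$$D(\mathbb P_p^H\|\mathbb P_q^H)\le D(p\|q)\,\mathbb E_pN_T.$$
For large $T$, either $\mathbb E_pN_T>T/8$, or Lemma 10 gives $\mathbb E_pN_T\ge\log T/(5D(p\|q))$. In both cases (2) completes the proof. ■

## Appendix C. Proof of the Regret Bounds of Algorithm 1

Call a step *bad* unless both agents follow the same optimal decoder. The regret is at most twice the expected number of bad steps. Apart from step 1, a bad step lies in a frame with a suboptimal decoder, lies in a quiet period, belongs to a report, or is the flag of a frame. Each value of $\ell$ indexes at most one stage.

Below, $C$ and $a$ denote positive constants that depend only on $p$ and $c$ and may change from line to line.

### C.1. Frames with a Suboptimal Decoder

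If $1/\hat\Delta_\ell\le\ell$, then $4^{-k_\ell}\le\hat\Delta_\ell^2$. Otherwise $4^{-k_\ell}\le\ell^{-2}$. In both cases,
$$n^{b_\ell}\le n(\ell+1)\exp(\ell\hat\Delta_\ell^2/4).$$

Fix an optimal decoder $g^*$ and a decoder $g$ with $d=V_p(g^*)-V_p(g)>0$. Put $Q=V_{\hat p_\ell}(g)-V_{\hat p_\ell}(g^*)$. If $\hat g_\ell=g$, then $0\le\hat\Delta_\ell\le Q$.

For $x\ge0$, Hoeffding's inequality gives $\mathbb P(Q\ge x)\le e^{-\ell d^2/2}e^{-\ell x^2/2}$. Hence
$$\mathbb E\big[e^{\ell Q^2/4}\mathbf 1\{Q\ge0\}\big]\le e^{-\ell d^2/2}\Big(1+\int_0^\infty\frac{\ell x}2e^{-\ell x^2/4}\,dx\Big)=2e^{-\ell d^2/2}.$$
Multiply by $n(\ell+1)$ and sum over $\ell$ and over suboptimal $g$. The expected total length of these frames is finite.

### C.2. Quiet Periods

Consider the quiet period of stage $\ell$, with decoder $g$. Each block begins at a stopping time, so its pairs are i.i.d. with law $p$ given the past.

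*Periods that never end.* In such a period nobody objects. By Hoeffding's inequality and the Borel–Cantelli lemma, $\pi_j\to p$ almost surely. Therefore
$$\|L_g(p)-L_g(\hat p_\ell)\|_\infty\le\sum_{j\ge0}(2^j\ell)^{-1/4}<7\ell^{-1/4}.$$
Since $\ell$ is certified, $g$ is optimal for $p$. Almost surely, such a period has no bad steps.

*Periods that end.* Suppose the first objection follows block $j$. Then the period lasts at most $u_0+\dots+u_{j+1}+1\le4u_j$ steps. Moreover, at least one of the following happened:

- $\|\pi_j-p\|_1>u_j^{-1/4}/2$;
- $\|\pi_{j-1}-p\|_1>u_j^{-1/4}/2$;
- the pair $(s_1,o_1)$ did not occur in block $j$.

Both empirical laws use at least $u_j/2$ samples. By Hoeffding's inequality and full support,
$$\mathbb P(\text{stage }\ell\text{ has a quiet period whose first objection follows block }j)\le Ce^{-a\sqrt{2^j\ell}}.\tag{10}$$
The sum $\sum_{\ell,j}2^j\ell\,e^{-a\sqrt{2^j\ell}}$ is finite. So the expected total length of all quiet periods that end is finite.

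### C.3. Proof of Theorem 8

It remains to count reports and the flags of frames. In stage $\ell$ these take at most $C\log(2\ell)$ steps, and the next stage has index at most $2\ell$.

(a) The $j$-th stage has $\ell\ge j$, so its frame is longer than $j$. At most $\sqrt{2T}+1$ stages therefore begin by time $T$, each with $\ell\le T$. They contribute $O(\sqrt T\log T)$ steps.

(b) Call $\ell$ *accurate* if $\ell\ge2/\Delta$ and $|V_{\hat p_\ell}(g)-V_p(g)|\le\Delta/4$ for all $g$. For $\ell\ge2/\Delta$, this fails with probability at most $2n^me^{-\ell\Delta^2/8}$. Hence the first stage, the inaccurate stages and their immediate successors contribute a finite expected total.

At an accurate stage, $\hat g_\ell=g^*$ and $\Delta/2\le\hat\Delta_\ell\le3\Delta/2$. Thus $k_\ell=\lceil\log_2(1/\hat\Delta_\ell)\rceil$, and its values at two accurate stages differ by at most 2. Every remaining stage therefore has a short report and contributes at most six steps.

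To count accurate stages, put $\lambda=\Delta^2/(64\log n)$. At such a stage $2^{-k_\ell}\ge\Delta/4$, so
$$b_\ell\ge\max\{1,\lfloor\lambda\ell\rfloor\}\ge\lambda\ell/2.$$
The stage thus multiplies $\ell$ by at least $1+\lambda/2$. If it finishes by time $T$, then $n^{b_\ell}\le T$, and so $\ell\le(2/\lambda)\log_nT$. The number of accurate stages begun by time $T$ is therefore at most
$$\frac{\log\log T}{\log(1+\lambda/2)}+C\le\frac4\lambda\log\log T+C.$$
Multiplying by six steps and by the loss bound of two gives the coefficient $48/\lambda=3072(\log n)/\Delta^2$.

(c) There is $\varepsilon>0$ such that $g^*$ is optimal for every distribution $q$ with $\|L_{g^*}(q)-L_{g^*}(p)\|_\infty\le\varepsilon$. Otherwise a convergent subsequence of counterexamples would contradict the definition of self-verifying.

Consequently, $\ell$ is certified whenever $7\ell^{-1/4}\le\varepsilon/2$ and $\|\hat p_\ell-p\|_1\le\min\{\varepsilon/2,\Delta/4\}$. A stage reaches its frame only if it is not certified or its quiet period ends. By Hoeffding's inequality and (10),
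$$\mathbb P(\text{stage }\ell\text{ occurs and reaches its frame})\le Ce^{-a\sqrt\ell}.$$
Each frame accounts for one flag and for the next report, at most $C\log(2\ell)$ steps in all. This covers every report except the first, and the sum over $\ell$ is finite. ■
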